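# Induction without Clustering in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive node-split cross-validation clusters a set of training nodes and then labels every other node from its edges to that set. A node labeled in this way could help to label later nodes. How small can the training set then be, and is clustering needed at all? We answer this for the affiliation stochastic block model, over all procedures that give each node one of $K$ labels using only the earlier labels and its own edges to earlier nodes. Let the signal-to-noise ratio $\lambda$ be of order $\log n$, and let $\eta_K$ be the fraction of a Gaussian variance retained by the best $K$-level quantizer, so that $\eta_2=2/\pi$. The critical training fraction is $\exp\{-(1+o(1))\eta_K\lambda\}$, and we find the optimal limiting accuracy. With no training set, recovery has a sharp threshold at $\lambda=(\log n)/\eta_K$. When $\lambda$ and the edge density are known, selecting the number of communities has a sharp threshold at exactly half this value. Between the two thresholds, the induced labels can reveal how many communities there are, although they classify the nodes no better than chance.

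**Keywords:** membership induction, stochastic block models, model selection, sharp threshold, quantization

**Mathematics Subject Classification (2020):** 62H30, 62F12, 05C80

## 1 Introduction

Many networks divide into communities, and the stochastic block model (SBM) of Holland et al. (1983) is the standard setting for studying how to find and count them. Cross-validation offers one way to count, by splitting either the nodes (Chen and Lei, 2018) or the edges (Li et al., 2020). The Inductive Node-split Cross-Validation (INCV) of Zhang, Yang and Yang (2026) separates two operations that are usually combined. A *clustering* step examines all edges among a fraction $\tau$ of the nodes. An *induction* step then labels each remaining node from its own edges to labeled nodes.

In existing theory for such two-step methods, clustering finds the communities and induction only extends them. The conditions of Zhang et al. (2026) require $\tau\lambda\gg\log n$, where $\lambda$ is the signal-to-noise ratio of the whole network. Predictive assignment (Bhadra et al., 2025) assumes $\tau\lambda\gtrsim\log n$. For a fixed ratio of within- to between-community probabilities, Yun et al. (2014) showed that $\tau\lambda\to\infty$ is necessary and sufficient for labeling almost all nodes from the edges that touch the training set.

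Once induced nodes pass their labels on, this obstruction disappears. The idea of amplifying a chance imbalance through fresh sets of nodes is due to Condon and Karp (2001), whose analysis needs $\lambda$ to be polynomial in $n$. Bollobás and Scott (2004) reached $\lambda\ge C\log n$ for a sufficiently large $C$, and Feldman et al. (2015) developed a related subsampled power iteration. On the negative side, Wu et al. (2021) showed that local streaming algorithms need side information in networks of bounded degree. To our knowledge, neither a sharp threshold nor a lower bound covering all induction rules has been established.

We obtain both. First, no induction rule beats chance when $\tau$ is below $e^{-\eta_K\lambda}$ on the exponential scale, even if the training labels are perfect. Second, a weighted rule succeeds above this level. In particular, it needs no training set once $\eta_K\lambda$ exceeds $\log n$. Third, counting the communities requires exactly half as much signal as finding them. This contrasts with Rush et al. (2022), who found counting to be as hard as finding for low-degree tests in a different planted model.

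The lower bound controls how fast the labels accumulate information. Geometric bounds of this kind appear in Simchowitz et al. (2018) for matrix–vector queries. The loss from quantization is related to the Fisher information bounds of Barnes et al. (2020) and to the $2/\pi$ theorem of Khot et al. (2007). The additional difficulty here is that a rule can beat the Gaussian efficiency $\eta_K$ by concentrating on a few edges. We show that this advantage cannot be sustained.

Section 2 defines induction procedures and constructs ours. Section 3 states the results on recovery and on counting, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Sequential Induction Procedures

### 2.1 Induction under the Affiliation Block Model

The communities $\phi^*(1),\dots,\phi^*(n)$ are independent and uniform on $[K^*]$, with $K^*$ fixed. Write $\mathcal N_b=\{i:\phi^*(i)=b\}$. Given the communities, the edges $A_{ut}$, $u<t$, are independent, with probability $p$ within communities and $q$ between them. We use the parametrization

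$$p=\rho+(K^*-1)\varepsilon\sqrt\nu,\qquad q=\rho-\varepsilon\sqrt\nu,\qquad \nu=\rho(1-\rho),\qquad \varepsilon=\sqrt{\lambda/n}.$$

Thus $\rho$ is the edge density, and $\lambda=n(p-q)^2/(K^{*2}\nu)$ is the Kesten–Stigum signal-to-noise ratio. Under Assumption 1 below, the pair $(\rho,\lambda)$ is compatible with every fixed $K^*$. The case $K^*=1$ is the Erdős–Rényi graph.

The first $m$ nodes form the training set. They receive their true labels, $L_t=\phi^*(t)$.

**Definition 1** (Induction procedure). An induction procedure with $K\ge2$ labels assigns $L_t\in[K]$ successively for $t=m+1,\dots,n$. The label $L_t$ is an arbitrary, possibly randomized, function of $L_1,\dots,L_{t-1}$ and $A_{1t},\dots,A_{t-1,t}$.

The rule may change with $t$, and its computation is unrestricted. The only constraint is that a node's edges to its predecessors are remembered through its label alone.

Put $y_{ut}=(A_{ut}-\rho)/\sqrt\nu$. We write $\Pr_0$ and $\mathbb E_0$ when the edges of the current node are taken to be independent Bernoulli$(\rho)$ variables and everything earlier is held fixed.

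For a standard normal variable $Z_0$, define

$$\eta_K=1-\min_{z_1,\dots,z_K}\mathbb E\min_k(Z_0-z_k)^2 .$$

An optimal quantizer (Max, 1960; Lloyd, 1982) partitions the line into intervals $J_1,\dots,J_K$ with Gaussian masses $\beta_k^0>0$. Its levels are $z_k=\mathbb E[Z_0\mid Z_0\in J_k]$, and $\eta_K=\sum_k\beta_k^0z_k^2$.

### 2.2 The Weighted Sequential Induction (WSI) Procedure

WSI takes $\rho$ and $\lambda$ as inputs. Its recovery version also takes $K^*\le K$. Its counting version takes a small constant $\delta>0$ instead. Set

$$\kappa=\frac{\varepsilon^2}{\nu},\qquad \Lambda=\min\{\log\log n,\ \log^{1/3}(1/\kappa)\},$$

$$G=\Big\lceil\frac{\log n}{\Lambda^2}\Big\rceil,\qquad N_1=\Big\lceil\frac{\Lambda}{\varepsilon^2}\Big\rceil,\qquad N_2=\Big\lfloor\frac n{\log^{1/4}n}\Big\rfloor .$$

If a step is ever undefined, all remaining nodes receive label 1.

**Seeding.** Choose a set $S_0$ and a weight $s_0$.

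- For counting, take $S_0=\{1\}$ and $s_0=1$.
- For recovery with $m=0$, take $S_0=[N_1]$ and $s_0=N_1^{-1/2}$.
- For recovery with a training set, let $S_0$ contain the first $b\lfloor m/(2K^{*2})\rfloor$ training nodes of each community $b$, and take $s_0=1$.

Seed nodes outside the training set receive label 1.

**Spreading.** For $j=0,\dots,G-1$, process the next $N_1$ nodes. Give node $t$ label 1 if $\sum_{u\in S_j}y_{ut}>0$, and label 2 otherwise. Let $S_{j+1}$ be the nodes of this block with label 1, and put

$$s_{j+1}=\varepsilon s_j\,\mathbb E_0\Big[\sum_{u\in S_j}y_{ut}\ \Big|\ \sum_{u\in S_j}y_{ut}>0\Big].$$

Let $t_1$ be the last node processed. Set $w_u=s_G$ for $u\in S_G$ and $w_u=0$ for all other $u\le t_1$.

**Growth.** Write $W_t=\sum_{u\le t}w_u^2$. For $t>t_1$, compute

$$Z_t=\frac{\sum_{u<t}w_uy_{ut}}{\sqrt{W_{t-1}}}.$$

If $Z_t\in J_k$, set

$$L_t=k,\qquad w_t=\varepsilon\sqrt{W_{t-1}}\ \mathbb E_0[Z_t\mid Z_t\in J_k].\tag{1}$$

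Stop at the first time $T$ with $W_T\ge W_{\rm stop}$. Here $W_{\rm stop}=n^{1/2+2\delta}$ for counting, and $W_{\rm stop}=\varepsilon^{-2}\log^{-1/2}n$ for recovery.

**Counting** (counting version). Let $a_u=w_u/\sqrt{W_T}$. For each $t>T$, compute

$$Y_t=\Big(\sum_{u\le T}a_uy_{ut}\Big)^2-\sum_{u\le T}a_u^2y_{ut}^2 .$$

Let $\tilde Y_t$ be $n^{-\delta}Y_t$ clipped to $[-1,1]$. Give node $t$ label 1 with probability $(1+\tilde Y_t)/2$, and label 2 otherwise. If $\hat f$ is the fraction of these nodes with label 1, return the integer $\hat K$ nearest to

$$1+\frac{n^\delta(2\hat f-1)}{\varepsilon^2W_T}.\tag{2}$$

**Classification** (recovery version).

1. Give the next $N_2$ nodes labels and weights by (1), always using $w_1,\dots,w_T$ and $W_T$. Call this block $S'$. Put $W'=\sum_{u\in S'}w_u^2$ and $Z'_t=(\varepsilon W')^{-1}\sum_{u\in S'}w_uy_{ut}$.
2. Divide the next $N_2$ nodes evenly among the grid points $i/\log n$, for integers $|i|\le\log^2n$. A node assigned to $s$ receives label 1 if $Z'_t\le s$, and label 2 otherwise. For $b\in[K^*]$, let $\hat\vartheta_b$ be the least grid point at which the frequency of label 1 is at least $(b-1/2)/K^*$.
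3. Give each remaining node the label $\arg\min_b|Z'_t-\hat\vartheta_b|$.

All weights are functions of the labels. Hence WSI is an induction procedure, and $\hat K$ is a function of the labels.

Growth is the essential step. There $w_t\approx\varepsilon\sqrt{W_{t-1}}\,z_{L_t}$, so $W_t$ grows like $\exp(\eta_K\varepsilon^2t)$. The rule is an affinity score in which older, less reliable labels are exponentially discounted. Spreading makes this score approximately normal, even in sparse networks.

## 3 Sharp Thresholds for Induction

*Assumption* 1. The number of labels $K$ is fixed, $\rho\le1/2$, $n\rho/\log n\to\infty$, and

$$\eta_K\lambda/\log n\to c\in(0,\infty).$$

*Assumption* 2. Either $m=\lfloor n^{1-\alpha}\rfloor$ for some $\alpha\in(0,1)$, or $m=0$, in which case we put $\alpha=1$.

Below, "with high probability" means with probability tending to one.

### 3.1 Recovering the Communities

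**Theorem 1** (Limit of induction). *Under Assumptions 1 and 2, fix $\delta>0$ and $x\in(0,1]$ with $cx<\alpha$. Consider any induction procedure and any set $\hat S$ of nodes among the first $\lfloor xn\rfloor$ that is determined by their labels. With high probability,*

$$\max_b\Big|\,|\hat S\cap\mathcal N_b|-\frac{|\hat S|}{K^*}\Big|\le n^{1-(\alpha-cx)/2+\delta}.$$

**Theorem 2** (Consistency of WSI). *Under Assumptions 1 and 2, suppose that $2\le K^*\le K$ and $c>\alpha$. Up to a permutation of labels, WSI labels all but $o_p(n)$ of the nodes $t>\alpha n/c$ correctly.*

Define the accuracy of a procedure as

$$\mathrm{Acc}=\max_{g:[K]\to[K^*]}\frac1n\big|\{t>m:g(L_t)=\phi^*(t)\}\big|.$$

**Corollary 1.** *Under Assumptions 1 and 2, every induction procedure satisfies*

$$\mathrm{Acc}\le1-\Big(1-\frac1{K^*}\Big)\min\Big\{1,\frac\alpha c\Big\}+o_p(1).$$

*If $2\le K^*\le K$, WSI attains equality.*

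*Remark* 1. Theorem 1 holds for every sequence of procedures, including those that know all model parameters. It therefore holds uniformly over procedures and allows shared randomness. Given the true training labels, the training subgraph is independent of everything else and can be simulated. So the theorem covers any clustering of that subgraph followed by any induction rule, including both induction rules of Zhang et al. (2026).

*Remark* 2. With $\tau=n^{-\alpha}$, the boundary $c=\alpha$ reads $\tau=\exp\{-(1+o(1))\eta_K\lambda\}$. For $\alpha<1$, Theorem 2 takes the training labels as given. For $m=0$, it uses no side information.

*Remark* 3. WSI never reads the edges between the first $T$ nodes and the nodes of its last step. In a second pass, assign each of the first $T$ nodes to the final class to which it has the largest average connection. Since $\lambda\to\infty$, Chebyshev's inequality shows that only $o_p(n)$ errors remain in the whole network.

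### 3.2 Counting the Communities

**Theorem 3** (Selection of the community number). *Suppose that Assumption 1 holds and $m=0$.*

*(i) Let $c<1/2$. For every induction procedure and every $K^*$, the total variation distance between the law of $(L_1,\dots,L_n)$ and its law under the Erdős–Rényi graph tends to zero. Hence no function of the labels consistently distinguishes any two values of $K^*$.*

*(ii) Let $c>1/2$, and choose $\delta>0$ with $1/2+2\delta<\min\{c,1\}$. Then, for every $K^*\ge1$, the counting version of WSI satisfies*

$$\lim_{n\to\infty}\Pr(\hat K=K^*)=1 .$$

Part (ii) needs no upper bound on $K^*$. In particular, two labels suffice to count any fixed number of communities. The procedure amplifies the contrast between the community of node 1 and the rest. This contrast has squared length $K^*-1$, which can be measured before individual nodes can be classified.

Table 1: Critical values of $\lambda/\log n$ with no training set.

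| Number of labels $K$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| Counting | $\pi/4$ | 0.617 | 0.567 | 0.543 | $1/2$ |
| Recovery ($K^*\le K$) | $\pi/2$ | 1.235 | 1.133 | 1.087 | $1$ |

*Remark* 4. Under Assumption 1, the exact recovery threshold for unrestricted methods is $\lambda=(4/K^*)\log n$ (Zhang and Zhou, 2016). For $K=K^*\in\{2,3\}$, Theorem 2 therefore applies with no training set throughout the exact recovery region. For $K^*\ge4$, there is a range of $\lambda$ in which clustering recovers every node, while induction alone cannot beat chance.

*Remark* 5. Stronger signals can be reduced to Assumption 1. Replacing each edge variable by a fresh Bernoulli$(\rho)$ variable with probability $1-\sqrt{\lambda'/\lambda}$ changes $\lambda$ to $\lambda'$, and Definition 1 permits this randomization.

## 4 Discussion

Induction can find communities as well as extend them. The information in the labels grows exponentially along the node sequence, and its best possible rate is set by a scalar quantization problem. Counting becomes possible when this information reaches about $\sqrt n$, and recovery when it reaches about $n$.

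The results have three limitations. First, WSI uses $\rho$ and $\lambda$, and the estimator (2) relies on their exact values. We have not shown that the thresholds can be attained adaptively. Second, Theorem 3(i) concerns the labels alone. It does not cover a validation step that keeps further summaries of the edges. Third, we treat equally likely communities and degrees of larger order than $\log n$. At degree of order $\log n$, the growth score is no longer approximately normal, and the constants may differ.

## A Proofs

Write $\eta=\eta_K$ and $d=K^*-1$. Constants $C$ may depend on $K,K^*,c,\alpha$ and on quantities fixed within a proof. Inequalities are asserted for large $n$. Assumption 1 gives $\varepsilon^2\asymp(\log n)/n$, $\kappa\to0$ and $\Lambda\to\infty$.

### A.1 Supporting Lemmas

Choose $v_1,\dots,v_{K^*}\in\mathbb R^d$ with $\langle v_a,v_b\rangle=K^*1\{a=b\}-1$, and put $\sigma_u=v_{\phi^*(u)}$. Then $\sigma_u$ has mean zero, covariance $I_d$ and squared norm $d$. Given the communities, the law of $A_{ut}$ has density $1+\varepsilon\langle\sigma_u,\sigma_t\rangle y_{ut}$ relative to Bernoulli$(\rho)$. Since $|y_{ut}|\le\nu^{-1/2}$,

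$$\mathbb E[y_{ut}\mid\sigma]=\varepsilon\langle\sigma_u,\sigma_t\rangle,\qquad\mathbb E[y_{ut}^2\mid\sigma]\le1+d\sqrt\kappa\le2.\tag{3}$$

Let $\mathcal F_t$ be generated by $(\sigma_u,L_u)_{u\le t}$. Fix $t>m$ and the earlier labels, and suppress the index $t$. Define

$$\beta_k={\Pr}_0(L_t=k),\qquad\psi_k(S)=\mathbb E_0\Big[\prod_{u\in S}y_u\ \Big|\ L_t=k\Big],\quad S\subset[t-1].$$

Labels with $\beta_k=0$ never occur and are omitted. Write $\psi_k$ for the vector with entries $\psi_k(u)=\psi_k(\{u\})$. Bessel's inequality gives

$$\beta_k\sum_S\psi_k(S)^2\le1.\tag{4}$$

The edges from $t$ to its predecessors have not been used before. Expanding their density therefore gives

$$\Pr(L_t=k\mid\mathcal F_{t-1},\sigma_t=v)=\beta_k\{1+\langle g_k,v\rangle+R_k(v)\},$$

where

$$g_k=\varepsilon\sum_{u<t}\psi_k(u)\sigma_u,\qquad R_k(v)=\sum_{|S|\ge2}\psi_k(S)\,\varepsilon^{|S|}\prod_{u\in S}\langle\sigma_u,v\rangle .$$

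Let $\bar R_k$ be the average of $R_k(v_b)$ over $b$, and let $R_k^*=\max_b|R_k(v_b)|$. Put $\mu(k)=\mathbb E[\sigma_t\mid\mathcal F_{t-1},L_t=k]$. Averaging over $v$ gives $\Pr(L_t=k\mid\mathcal F_{t-1})=\beta_k(1+\bar R_k)$ and

$$\|(1+\bar R_k)\mu(k)-g_k\|\le\sqrt d\,R_k^*,\qquad\|\mu(k)-g_k\|\le2\sqrt d\,R_k^*.\tag{5}$$

Define

$$\mu_t=\mu(L_t),\qquad\xi_t=\sigma_t-\mu_t,\qquad\chi_t=\sum_k\beta_k\bar R_k^2 .$$

For training nodes, take $\beta_k=1/K^*$, $\bar R_k=0$ and $\mu_t=\sigma_t$. Finally, put

$$B_t=\log n+\sum_{s\le t}\chi_s,\qquad H_t=B_t+\sum_{s\le t}\|\mu_s\|^2.$$

The quantity $H_t$ measures the information in the first $t$ labels.

**Lemma A.1.** *The following hold for every induction procedure.*

*(a) Prescribe $O(n)$ vectors $a$, each lying in some $\mathbb R^t$ and determined by $L_1,\dots,L_t$. With high probability, all of them satisfy $\|\sum_{u\le t}a_u\xi_u\|^2\le C\|a\|^2B_t$.*

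*(b) With high probability, at every $t>m$ with $6d^2\varepsilon^2H_{t-1}\le1$,*

$$\chi_t\le\sum_k\beta_k(R_k^*)^2\le C\varepsilon^4H_{t-1}^2 .$$

*(c) If $m=0$ and $\sum_{t\le n}\chi_t\to0$ in probability, then the law of the labels is within total variation distance $o(1)$ of their law under the Erdős–Rényi graph.*

*Proof.* The case $d=0$ is trivial. We compare the true law $P$ with two reference laws. Under both, all labels are first generated successively with the probabilities $\beta_k$.

- Under $Q$, the $\sigma_t$ are then drawn independently and uniformly.
- Under $Q'$, they are drawn successively, with $\sigma_t=v$ having probability $(1+\langle\mu_t,v\rangle)/K^*$. This is also the conditional law of $\sigma_t$ given $(\mathcal F_{t-1},L_t)$ under $P$.

On $\mathcal F_t$, the densities are

$$\frac{dP}{dQ'}=\prod_{s\le t}(1+\bar R_{L_s})=:e^{D_t},\qquad\frac{dP}{dQ}=e^{D_t}\prod_{s\le t}(1+\langle\mu_s,\sigma_s\rangle)=:e^{\ell_t}.$$

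Since $\sum_k\beta_k\bar R_k=0$, under $P$ we have

$$\mathbb E[1+\bar R_{L_s}\mid\mathcal F_{s-1}]=1+\chi_s,\qquad\mathbb E[1+\langle\mu_s,\sigma_s\rangle\mid\mathcal F_{s-1},L_s]=1+\|\mu_s\|^2.$$

Thus $\exp(D_t-\sum_{s\le t}\chi_s)$ and $\exp(\ell_t-D_t-\sum_{s\le t}\|\mu_s\|^2)$ are $P$-supermartingales. By Ville's inequality, with probability at least $1-2/n$,

$$D_t\le B_t\quad\text{and}\quad\ell_t\le2H_t\qquad\text{for all }t.\tag{6}$$

For a nonnegative $\mathcal F_t$-measurable $Y$, we have $\mathbb E_P[Ye^{-\ell_t}]\le\mathbb E_QY$. Hence

$$P\big(Y>n^3e^{\ell_t}\,\mathbb E_QY\big)\le n^{-3},\tag{7}$$

and the same holds with $(Q',D_t)$ in place of $(Q,\ell_t)$.

(a) Under $Q'$, conditionally on the labels, the $\xi_u$ are bounded martingale differences. Azuma's inequality gives

$$\mathbb E_{Q'}\exp\Big\{\Big\|\sum_ua_u\xi_u\Big\|^2\Big/(C\|a\|^2)\Big\}\le2.$$

Now apply (7), (6) and a union bound.

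(b) We use the inequality of Bonami (1970). For independent uniform signs $X_u$ and $r\ge2$,

$$\Big\|\sum_Sa_S\prod_{u\in S}X_u\Big\|_r^2\le\sum_S(r-1)^{|S|}a_S^2 .$$

It extends to independent centered variables in $[-1,1]$ by Jensen's inequality, because each such variable is a conditional expectation of a uniform sign. Apply it under $Q$, given the labels, to $X_u=\langle\sigma_u,v\rangle/d$. By (4),

$$\big\|\sqrt{\beta_k}\,R_k(v)\big\|_{L^r(Q)}\le d^2\varepsilon^2r\qquad\text{for }2\le r\le(d\varepsilon)^{-2}.$$

Use (7) and a union bound over the $O(n^2)$ choices of $t,k,v$ and integer $r$. With high probability, all choices satisfy

$$\sqrt{\beta_k}\,|R_k(v)|\le d^2\varepsilon^2r\exp\{(\ell_{t-1}+3\log n)/r\}.$$

Take $r=\lceil5H_{t-1}\rceil$ and use (6).

(c) Choose $x_n\to0$ such that $\mathcal A=\{\sum_t\chi_t\le x_n\}$ has $P$-probability tending to one. The first supermartingale gives $\mathbb E_P[e^{D_n}1_{\mathcal A}]\le e^{x_n}$. Therefore

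$$\mathbb E_{Q'}(e^{D_n}1_{\mathcal A}-1)^2\le e^{x_n}-2P(\mathcal A)+1\to0 .$$

So the total variation distance between $P$ and $Q'$ tends to zero. Under $Q'$, the labels have their Erdős–Rényi law. $\square$

The next two lemmas concern $Z=\sum_ua_uy_u$ under $\Pr_0$. They hold along arbitrary sequences of coefficients. Their errors are therefore uniform whenever their hypotheses hold uniformly.

**Lemma A.2.** *Fix $\gamma\in(0,1)$. Suppose that $\|a\|\le1$ and $\nu^{-\gamma/2}\sum_u|a_u|^{2+\gamma}\to0$. Then every $K$-valued variable $L$ satisfies*

$$\mathbb E_0\big(\mathbb E_0[Z\mid L]\big)^2\le\eta\|a\|^2+o(1).$$

*Proof.* The left side is at most $\|a\|^2-\mathcal D(Z)$, where $\mathcal D(Z)$ is the infimum of $\mathbb E_0\min_k(Z-x_k)^2$ over $x_1,\dots,x_K$. The function $\sqrt{\mathcal D}$ is 1-Lipschitz in the quadratic Wasserstein distance.

Pass to a subsequence on which $\|a\|\to s$. Since $\mathbb E_0|y_u|^{2+\gamma}\le\nu^{-\gamma/2}$, Lyapunov's theorem gives $Z\Rightarrow sZ_0$. Second moments also converge, so the convergence holds in Wasserstein distance. Hence $\mathcal D(Z)\to(1-\eta)s^2$. $\square$

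**Lemma A.3.** *Suppose that $\|a\|=1$ and $\max_ua_u^2=o(\nu)$. Let $L=k$ when $Z\in J_k$. Then $\beta_k\to\beta_k^0$ and $\|\psi_k-z_ka\|\to0$.*

*Proof.* Lindeberg's theorem gives $Z\Rightarrow Z_0$, and hence the first claim. For smooth compactly supported $f$, Taylor expansion in $a_uy_u$ gives

$$\mathbb E_0[f(Z)y_u]=a_u\,\mathbb E_0f'(Z)+O(a_u^2/\sqrt\nu).$$

The vector of errors has norm $O(\max_u|a_u|/\sqrt\nu)=o(1)$. Also $\mathbb E_0f'(Z)\to\mathbb Ef'(Z_0)=\mathbb E[Z_0f(Z_0)]$.

Choose $f$ within $\delta$ of $1_{J_k}$ in the Gaussian $L^2$ norm. Bessel's inequality gives $\|\mathbb E_0[(1_{J_k}-f)(Z)\,y]\|\le\delta+o(1)$. Moreover, $|\mathbb E[Z_0f(Z_0)]-\beta_k^0z_k|\le\delta$. Thus $\|\beta_k\psi_k-\beta_k^0z_ka\|\le2\delta+o(1)$, and $\delta$ is arbitrary. $\square$

### A.2 Proof of Theorem 1

**Lemma A.4.** *Fix $\delta>0$ and $x\in(0,1]$ with $cx<\alpha$. For every induction procedure, $H_{\lfloor xn\rfloor}\le n^{1-\alpha+cx+\delta}$ with high probability.*

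*Proof.* Define

$$h_t=n^{1-\alpha+4\gamma}\exp\{(\eta+\gamma)\varepsilon^2t\}.$$

Fix $\gamma\in(0,1)$ so small that $h_{xn}\le\min\{n^{1-5\gamma},n^{1-\alpha+cx+\delta}\}$. For $t\le xn$ and $j\ge1$,

$$\varepsilon^2h_t\le n^{-4\gamma},\qquad\varepsilon^2\sum_{s\le t}h_{s-1}^j\le\frac{h_t^j}{j(\eta+\gamma)}.\tag{8}$$

To control concentration of the information on a few nodes, put

$$M_t=\nu^{-\gamma/2}\sum_{s\le t}\|\mu_s\|^{2+\gamma},\qquad\omega_n=(\kappa^{\gamma/2}+n^{-\gamma})^{1/2}\to0.$$

For adapted variables $0\le X_s\le C$, with probability at least $1-1/n$,

$$\sum_{s\le t}X_s\le(1+\gamma/2)\sum_{s\le t}\mathbb E[X_s\mid\mathcal F_{s-1}]+C'\log n\qquad\text{for all }t.\tag{9}$$

This follows from Ville's inequality and the bound $e^{uX_s}\le1+(1+\gamma/2)uX_s$, valid for a small fixed $u>0$. We work on the event where (9) holds for $\|\mu_s\|^2$ and $\|\mu_s\|^{2+\gamma}$, Lemma A.1(a) holds for all the vectors $\psi_k$, and Lemma A.1(b) holds.

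We prove by induction on $t\le xn$ that

$$H_t\le h_t,\qquad M_t\le\omega_nh_t^{1+\gamma/2}.\tag{10}$$

For $t\le m$, this follows from $\nu^{-\gamma/2}\le n^{\gamma/2}$. Suppose that it holds before time $t$. Lemma A.1(b) and (8) give

$$B_s\le\log n+C\varepsilon^2h_s^2\le n^{-3\gamma}h_s\qquad(s\le t).\tag{11}$$

Fix $m<s\le t$ and write $h=h_{s-1}$. For the rule used at node $s$, set

$$x_k=\varepsilon\Big\|\sum_{u<s}\psi_k(u)\mu_u\Big\|,\qquad e_k=\varepsilon\Big\|\sum_{u<s}\psi_k(u)\xi_u\Big\|+2\sqrt d\,R_k^*.$$

By (4), (8), (11) and Lemma A.1,

$$\sum_k\beta_ke_k^2\le Cn^{-3\gamma}\varepsilon^2h.$$

Next, $x_k=\varepsilon\|\mathbb E_0[\sum_u\mu_uy_u\mid L_s=k]\|$, with the $\mu_u$ held fixed. By (10), Lemma A.2 applies to each coordinate of $(\mu_u/\sqrt h)_{u<s}$. It gives the first bound below. Jensen's and Rosenthal's inequalities give the second:

$$\sum_k\beta_kx_k^2\le(\eta+o(1))\varepsilon^2h,$$

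$$\sum_k\beta_kx_k^{2+\gamma}\le C\varepsilon^{2+\gamma}(h^{1+\gamma/2}+M_{s-1})\le C\varepsilon^{2+\gamma}h^{1+\gamma/2}.$$

By (5), both $\|\mu(k)\|$ and $(1+\bar R_k)\|\mu(k)\|$ are at most $x_k+e_k$. Since also $\|\mu(k)\|\le\sqrt d$,

$$(1+\bar R_k)\|\mu(k)\|^2\le(x_k+e_k)^2,\qquad(1+\bar R_k)\|\mu(k)\|^{2+\gamma}\le C(x_k^{2+\gamma}+e_k^2).$$

Multiplying by $\beta_k$ and summing yields

$$\mathbb E[\|\mu_s\|^2\mid\mathcal F_{s-1}]\le(\eta+o(1))\varepsilon^2h,$$

$$\nu^{-\gamma/2}\,\mathbb E[\|\mu_s\|^{2+\gamma}\mid\mathcal F_{s-1}]\le C\omega_n^2\varepsilon^2h^{1+\gamma/2}.$$

Sum over $s$, using (8), (9) and (11). We obtain

$$H_t\le\Big\{\frac{(1+\gamma/2)\eta}{\eta+\gamma}+o(1)\Big\}h_t,$$

$$M_t\le Cn^{\gamma/2}(m+\log n)+C\omega_n^2h_t^{1+\gamma/2}\le C\omega_n^2h_t^{1+\gamma/2}.$$

All errors are uniform in $t$. Since $\eta\le1$ and $\omega_n\to0$, this proves (10). $\square$

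*Proof of Theorem 1.* Apply Lemma A.1(a) to the indicator of $\hat S$, and the Cauchy–Schwarz inequality to the $\mu_u$. With high probability,

$$\Big\|\sum_{u\in\hat S}\sigma_u\Big\|^2\le CnH_{\lfloor xn\rfloor}.$$

The inner product of this sum with $v_b$ is $K^*|\hat S\cap\mathcal N_b|-|\hat S|$. Lemma A.4 completes the proof. $\square$

### A.3 Proofs of Theorem 2 and Corollary 1

The two lemmas in this subsection apply to all three seeds. Define

$$n_j=|S_j|,\qquad W^{(j)}=n_js_j^2,\qquad\Theta^{(j)}=\frac{\sum_{u\in S_j}\sigma_u}{n_js_j},\qquad\Theta_t=\frac{\sum_{u\le t}w_u\sigma_u}{W_t}.$$

Then $W_{t_1}=W^{(G)}$, $\Theta_{t_1}=\Theta^{(G)}$ and $t_1=o(n)$. With high probability, the seed is well defined and $W^{(0)}\asymp n^{1-\alpha}$. The vector $\Theta^{(0)}$ is bounded in probability.

**Lemma A.5** (Spreading). *With high probability, $n_G\ge N_1/C$, $W_{t_1}\ge\log n$ and $W_{t_1}=n^{1-\alpha+o(1)}$. Moreover, $\Theta_{t_1}-\Theta^{(0)}=o_p(1)$ and $H_{t_1}=O_p(W_{t_1})$.*

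*Proof.* Lemma A.4, with $x$ and $\delta$ small, gives $H_{t_1}\le n^{1-4\alpha/5}$ with high probability. Lemma A.1(b) then shows that, throughout spreading,

$$\sum_k\beta_k(R_k^*)^2\le n^{-\alpha/2}\varepsilon^2W^{(0)}.\tag{12}$$

Fix $\Gamma$ and restrict to $\|\Theta^{(0)}\|\le\Gamma$. Condition on the history before the block that produces $S_{j+1}$. The pairs $(\sigma_t,L_t)$ in this block are then independent and identically distributed. Suppose that (12) holds for its rule and that

$$\|\Theta^{(j)}\|\le\Gamma+1,\qquad s_j\le1,\qquad W^{(0)}\le W^{(j)}\le(C\Lambda)^jW^{(0)}.\tag{13}$$

Note that $(C\Lambda)^G=n^{o(1)}$.

For $D\sim\mathrm{Bin}(n_j,\rho)$,

$$\beta_1=\Pr(D>n_j\rho)\asymp\min\{1,n_j\rho\},\qquad\mathbb E(D-n_j\rho)_+\asymp\min\{n_j\rho,\sqrt{n_j\rho}\}.$$

When $n_j\rho<1$, these quantities equal $1-(1-\rho)^{n_j}$ and $n_j\rho(1-\rho)^{n_j}$. Otherwise, the estimates follow from the second and fourth central moments by Hölder's inequality. Consequently,

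$$\beta_1s_{j+1}^2\asymp\varepsilon^2W^{(j)},\qquad s_{j+1}^2\le C\max\{\varepsilon^2W^{(j)},\kappa s_j^2\}\le1.$$

Together with (12), this gives $R_1^*\le Cn^{-\alpha/4}s_{j+1}$.

By symmetry, $\psi_k$ is constant on $S_j$ and zero elsewhere. Hence $g_1=s_{j+1}\Theta^{(j)}$ and $\sum_k\beta_k\|g_k\|^2\le C\varepsilon^2W^{(j)}$. We obtain three conditional estimates.

1. Label 1 has probability $\beta_1(1+o(1))$. Except with probability $C/(N_1\beta_1)$, we have $N_1\beta_1/2\le n_{j+1}\le2N_1\beta_1$. Then $W^{(j+1)}\asymp\Lambda W^{(j)}$.

2. By (5), the sum $\sum_t1\{L_t=1\}(\sigma_t-g_1)$ over the block has mean of norm at most $Cn^{-\alpha/4}N_1\beta_1s_{j+1}$. Its total variance is at most $CN_1\beta_1$. Except with further probability $C(\Lambda W^{(j)})^{-1/2}$, Chebyshev's inequality gives
$$\|\Theta^{(j+1)}-\Theta^{(j)}\|\le Cn^{-\alpha/4}+C(\Lambda W^{(j)})^{-1/4}.$$

3. By (5) and (12), the sum of $\|\mu_t\|^2$ over the block has mean at most $C\Lambda W^{(j)}$. For fixed $\Gamma'$, it exceeds $\Gamma'2^{G-j}\Lambda W^{(j)}$ with probability at most $C2^{j-G}/\Gamma'$.

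As long as these estimates hold,

$$W^{(j)}\ge(\Lambda/C)^jW^{(0)},\qquad n_j\ge\min\{N_1/C,\ (N_1\rho/C)^j\}.$$

Since $N_1\rho\ge\Lambda/\kappa$, the failure probabilities sum to at most $o(1)+C/\Gamma'$. The changes in $\Theta^{(j)}$ sum to $o(1)$, so (13) persists.

We have $n_G\ge N_1/C$ because $\kappa^{-G}\ge n$. The claims about $W_{t_1}$ follow from estimate 1. Finally, $W^{(j+1)}\ge4W^{(j)}$, so estimate 3 and (12) give $H_{t_1}\le C(1+\Gamma')W_{t_1}$. The constants $\Gamma$ and $\Gamma'$ can be taken arbitrarily large. $\square$

**Lemma A.6** (Growth). *Suppose that $W_{\rm stop}=n^{\zeta+o(1)}\le\varepsilon^{-2}\log^{-1/2}n$, where $1-\alpha<\zeta<1-\alpha+c$. Then*

$$T/n=(\zeta-1+\alpha)/c+o_p(1),\qquad\Theta_T=\Theta^{(0)}+o_p(1).$$

*If rule (1) is applied at node $T+1$, and $w(k)$ is the weight attached to label $k$, then*

$$\Pr(L_{T+1}=k\mid\mathcal F_T)=\beta_k^0+o_p(1),\qquad w(k)=\varepsilon\sqrt{W_T}\,(z_k+o_p(1)),$$

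$$\mu(k)=w(k)\Theta^{(0)}+o_p(\varepsilon\sqrt{W_T}).$$

*Proof.* Truncate $T$ at $n-1$ for the moment. By Lemma A.5, $1/n_G=o(\nu)$. Applying Lemma A.3 successively shows that, throughout growth,

$$\max_{u\le t}w_u^2=o(\nu)W_t,\qquad w_t=\varepsilon\sqrt{W_{t-1}}\,(z_{L_t}+o(1)).\tag{14}$$

Indeed, the first statement at time $t-1$ gives the second at time $t$. This in turn preserves the first, because $\varepsilon^2=o(\nu)$.

Put $X_t=\sum_{u\le t}w_u\xi_u$. The sums $\sum_{u\le t}w_u\xi_u/(1+W_u)^{3/4}$ form a martingale with second moment at most $d\int_0^\infty(1+x)^{-3/2}dx=2d$. Doob's inequality and summation by parts give

$$\max_{t_1\le t\le T}\|X_t\|/W_t^{3/4}=O_p(1).$$

The increments of $\log W_t$ are $O(\varepsilon^2)$. Its martingale part is therefore uniformly $O_p(\varepsilon^2\sqrt n)=o_p(1)$.

At an arbitrarily small cost in probability, we may thus assume for a fixed $\Gamma$ that

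$$\|\Theta^{(0)}\|\le\Gamma,\qquad H_{t_1}\le\Gamma W_{t_1},\qquad\|X_t\|\le\Gamma W_t^{3/4}\quad(t_1\le t\le T).$$

We also assume Lemma A.1(b), and Lemma A.1(a) for the vectors $\psi_k-z_ka$ at every step. Here $a$ denotes the current normalized weight vector.

Regress the $\mu_u$ on the weights, defining

$$\theta_t=\frac{\sum_{u\le t}w_u\mu_u}{W_t},\qquad E_t=B_t+\sum_{u\le t}\|\mu_u-w_u\theta_t\|^2.$$

Then $H_t=W_t\|\theta_t\|^2+E_t$ and $\Theta_t-\theta_t=X_t/W_t=o(1)$. Put

$$U_t=(W_{t_1}W_t)^{1/2}+\varepsilon W_t^{3/2}\le2W_t .$$

We prove by induction on $t\in[t_1,T]$ that

$$E_t\le2\Gamma U_t,\qquad\|\theta_t\|\le\Gamma+1.\tag{15}$$

This holds at $t_1$. Suppose that it holds before time $t$. For $t_1<s\le t$, we have $H_{s-1}\le CW_{s-1}$. Lemmas A.1(b) and A.3 give $R_k^*\le C\varepsilon^2W_{s-1}=o(1)$, so label $k$ has conditional probability $\beta_k^0+o(1)$. By (14), uniformly for $t_1\le s\le s'\le t$,

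$$\log(W_{s'}/W_s)=(\eta+o(1))\varepsilon^2(s'-s)+o(1).\tag{16}$$

For each fixed $j>0$, it follows that

$$\varepsilon^2\sum_{t_1\le s\le t}W_s^j\le CW_t^j,\qquad\varepsilon^2\sum_{t_1\le s\le t}W_s^{-j}\le CW_{t_1}^{-j}.\tag{17}$$

Consider node $s$ and any label $k$. Write $\psi_k=z_ka+\psi'_k$, where $\|\psi'_k\|=o(1)$. Rule (1) says that $w(k)=\varepsilon\sum_u\psi_k(u)w_u$. The regression residuals are orthogonal to $a$. Hence (5) gives

$$\mu(k)-w(k)\theta_{s-1}=\varepsilon\sum_{u<s}\psi'_k(u)(\mu_u-w_u\theta_{s-1}+\xi_u)+\frac{\varepsilon z_kX_{s-1}}{\sqrt{W_{s-1}}}+O(R_k^*).$$

Since $W_{t_1}\to\infty$ and $\varepsilon^2W_{s-1}\to0$,

$$\|\mu(k)-w(k)\theta_{s-1}\|\le o(\varepsilon)\sqrt{E_{s-1}}+C\varepsilon W_{s-1}^{1/4}+C\varepsilon^2W_{s-1}=o(\varepsilon)\sqrt{U_{s-1}}.\tag{18}$$

Likewise, $\chi_s=o(\varepsilon^2)U_{s-1}$. Put $\Delta_s=\mu_s-w_s\theta_{s-1}$. Least squares gives

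$$E_s\le E_{s-1}+\|\Delta_s\|^2+\chi_s,\qquad\theta_s-\theta_{s-1}=w_s\Delta_s/W_s.$$

Summing with (17) and (18), we get $E_t\le\Gamma W_{t_1}+o(U_t)$ and

$$\|\theta_t-\theta_{t_1}\|\le o(\varepsilon^2)\sum_{t_1\le s<t}\big\{(W_{t_1}/W_s)^{1/4}+(\varepsilon^2W_s)^{1/4}\big\}=o(1).$$

This proves (15) and shows that $\theta_T=\Theta^{(0)}+o(1)$.

Equation (16) now gives $W_t=n^{1-\alpha+ct/n+o(1)}$. This identifies $T$ and removes the truncation. The remaining claims are the same one-step estimates at $s=T+1$. $\square$

*Proof of Theorem 2.* Apply Lemma A.6 with $\zeta=1$. Then $T=(\alpha/c+o_p(1))n$, and the first two classification steps use $o(n)$ nodes.

Put $\vartheta_b=\langle\Theta^{(0)},v_b\rangle$. With a training set, $\Theta^{(0)}=\sum_bbv_b/\sum_bb$, so the $\vartheta_b$ are fixed and distinct. With $m=0$, we have $\Theta^{(0)}\Rightarrow N(0,I_d)$. In both cases, $\max_b|\vartheta_b|$ and the reciprocal of the smallest gap between the $\vartheta_b$ are $O_p(1)$.

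Given $\mathcal F_T$, the pairs $(\sigma_u,L_u)$ for $u\in S'$ are independent and identically distributed. Lemma A.6 and Chebyshev's inequality give

$$W'=(\eta+o_p(1))N_2\varepsilon^2W_T,\qquad\frac1{W'}\sum_{u\in S'}w_u\sigma_u=\Theta^{(0)}+o_p(1).$$

In particular, $\varepsilon^2W'$ is of order $\log^{1/4}n$.

Now condition on the history through $S'$. By (3), the score $Z'_t$ of a later node in community $b$ has mean $\vartheta_b+o_p(1)$ and variance at most $2/(\varepsilon^2W')=o_p(1)$. By Hoeffding's inequality, the frequencies in the second step approximate the conditional distribution function of $Z'_t$ uniformly on the grid. So $\hat\vartheta_b$ is within $o_p(1)$ of the $b$-th smallest of $\vartheta_1,\dots,\vartheta_{K^*}$.

Under the permutation given by this ordering, each remaining node has conditional error probability $o_p(1)$. Markov's inequality completes the proof. $\square$

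*Proof of Corollary 1.* Fix $x<\min\{1,\alpha/c\}$ and apply Theorem 1 to each label class. Every map $g$ is then correct on $xn/K^*+o_p(n)$ of the first $\lfloor xn\rfloor$ nodes. Letting $x$ increase gives the upper bound, with equality when $c\le\alpha$. For $c>\alpha$, Theorem 2 gives equality. $\square$

### A.4 Proof of Theorem 3

(i) Lemma A.4 with $\alpha=x=1$ gives $H_n\le n^{1/2-\delta'}$ with high probability, for some $\delta'>0$. By Lemma A.1(b),

$$\sum_{t\le n}\chi_t\le Cn\varepsilon^4H_n^2\le C\lambda^2n^{-2\delta'}\to0.$$

Now apply Lemma A.1(c).

(ii) Apply Lemma A.6 with $\zeta=1/2+2\delta$. With high probability, $n-T\ge n/C$. Since $\Theta^{(0)}=\sigma_1$, we also have $\|\Theta_T\|^2=d+o_p(1)$.

Given $\mathcal F_T$, the remaining labels are independent and identically distributed. By (3) and $\mathbb E\sigma_t\sigma_t^\top=I_d$,

$$\mathbb E[Y_t\mid\mathcal F_T]=\varepsilon^2\sum_{u\ne u'}a_ua_{u'}\langle\sigma_u,\sigma_{u'}\rangle=\varepsilon^2\big(W_T\|\Theta_T\|^2-d\big).$$

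It remains to control the clipping. Given also $\sigma_t$, the variables $a_uy_{ut}$ are independent, and they are bounded by one by (14). With high probability, their sum has bounded mean, and their second moments sum to at most two. Rosenthal's inequality then bounds every fixed moment of $\sum_ua_uy_{ut}$ and of $\sum_ua_u^2y_{ut}^2$, and hence of $Y_t$. Clipping $Y_t$ at $\pm n^\delta$ therefore changes its mean by $O(1/n)$.

The sampling error of $\hat f$ is $O_p(n^{-1/2})$, and $\varepsilon^2W_T\ge n^{-1/2+2\delta}$. Thus

$$\frac{n^\delta(2\hat f-1)}{\varepsilon^2W_T}=\|\Theta_T\|^2+O_p(n^{-\delta})=K^*-1+o_p(1).$$

Rounding (2) gives $\hat K=K^*$ with high probability. $\square$

## References

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Bhadra, S., Pensky, M. and Sengupta, S. (2025). Scalable community detection in massive networks via predictive assignment. arXiv:2503.16730.

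Bollobás, B. and Scott, A. D. (2004). Max cut for random graphs with a planted partition. *Combinatorics, Probability and Computing*, 13.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *Journal of the American Statistical Association*, 113.

Condon, A. and Karp, R. M. (2001). Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, 18.

Feldman, V., Perkins, W. and Vempala, S. (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *Advances in Neural Information Processing Systems*, 28.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks*, 5.

Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37.

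Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika*, 107.

Lloyd, S. P. (1982). Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28.

Max, J. (1960). Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 6.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *ACM Symposium on Theory of Computing*.

Wu, Y., et al. (2021). Streaming belief propagation for community detection. *Advances in Neural Information Processing Systems*, 34.

Yun, S.-Y., Lelarge, M. and Proutiere, A. (2014). Streaming, memory limited algorithms for community detection. arXiv:1411.1279.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics*, 44.

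Zhang, L., Yang, B. and Yang, Y. (2026). Inductive node-split cross-validation in networks. Manuscript.
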